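# Exact Stability Limits for Adaptive Voltage Control with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverters can anticipate changes in net load by adapting, bus by bus, the weights of a set of forecast features. Cui, Xie, Low, Wierman and Zhang proposed such a controller and inferred its input-to-state stability from the eigenvalues of a frozen-time matrix. We show that their test can certify a divergent loop, and we replace it with exact conditions. All results concern the LinDistFlow model without actuator limits.

For bounded features and sector-bounded base controllers, two matrix inequalities are necessary and sufficient for stability, and we find the exact worst-case decay rate. For rate-limited features, under an explicit gain margin at each bus, one matrix inequality is necessary and sufficient. It involves the rate of change of the features in place of their size. Finally, shifting one time index in the adaptation law replaces a factor $1-\alpha$ in the first pair of inequalities by $1+\alpha$, where $\alpha<1$ is the forgetting factor. With $\alpha=1$, zero initial state, and tuning to known bounds on the load model, the shifted law attains the least worst-case voltage energy of any deterministic causal controller, including centralized ones.

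## I. Introduction

Solar generation, vehicle charging and computing loads move feeder voltages faster than mechanical regulators can follow. Inverters can respond in time, but they usually have to act on local measurements. Stability conditions are available for linear local rules [2] and for learned nonlinear ones [3], [4].

Several works let the load change while the controller runs. Tracking bounds for decentralized gradient control appear in [5]. Dong and Cui [6] learn linear gains online and bound the voltage whenever $0\prec K\prec 2X^{-1}$, where $K$ is the gain matrix and $X$ is the reactance matrix. Switching references for data-center loads are studied in [7]. None of these controllers adapts the weights of forecast features.

Such adaptation was introduced for continuous-time frequency control in [8], and for discrete-time voltage control by Cui, Xie, Low, Wierman and Zhang [1], whose work is closest to ours. Their Theorem 1 asserts input-to-state stability (ISS) when the eigenvalues of a frozen-time matrix lie uniformly inside the unit disc. Their Theorem 2 and Corollary 1 give sufficient conditions on the gains. However, eigenvalues do not bound products of time-varying matrices, and the perturbation term in their estimate contains the adaptation state itself. Section V gives loops that meet their conditions and diverge. Slow-variation theory [9] restores stability when the features change slowly enough, but it does not locate the boundary. We therefore ask: *exactly which gains are safe, and how well can a safe local controller perform?*

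For the LinDistFlow model without actuator limits, our contributions are as follows.

1. For the adaptation law of [1], bounded features and sector-bounded base controllers, we give a necessary and sufficient ISS condition and the exact worst-case rate (Theorem 1).
2. For rate-limited features, we give a necessary and sufficient condition under a local gain margin (Theorem 2). For identical buses with moderate gains, we find the critical rate of change up to absolute constants (Corollary 2).
3. For a shifted adaptation law, we find the exact stability region, which is larger (Theorem 3). Without forgetting, from zero initial state and with known bounds on the load model, this law is minimax optimal among deterministic causal controllers (Theorem 4).

Several ideas come from other fields. The closed loop has the form of gradient descent–ascent with time-varying coupling. For fixed problems, Zamani, Abbaszadehpeivasti and de Klerk [10] prove a one-step contraction bound whose step-size restriction is a scalar counterpart of the second inequality in Theorem 1. Periodic coupling is known to destabilize related methods [11], and alternating updates are known to help [12]. Our proof of Theorem 1 combines the sign symmetry of saddle-point matrices [13] with the fact that a family closed under transposition grows at the rate of its largest norm [14]. Instability of slow adaptation under sinusoids is a classical phenomenon [15]. The timing of the shifted law is standard in discrete-time adaptive control [16], and its analysis adapts energy arguments and tuning from the LMS literature [17]–[19] to a coupled network. The main new tool is the storage function of Lemma 1, which loses nothing on the worst rate-limited trajectory.

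Section II states the network model and Section III the prediction model. Section IV contains the theorems and proofs. Section V works through examples, and Section VI concludes.

## II. Model and Problem Formulation

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|z\|_P^2=z^\top Pz$. The relations $\prec$ and $\preceq$ refer to the semidefinite order. A subscript $i$ refers to bus $i$. In proofs, a prime marks the value at the next time step.

### B. Model

Let $v(t)\in\mathbb R^n$ be the deviation of the bus voltages from their reference. Let $p(t)$ and $q(t)$ be the active and reactive injections. The LinDistFlow model with incremental control $u(t)$ is

$$
v(t)=Rp(t)+Xq(t),\qquad q(t+1)=q(t)-u(t), \tag{1}
$$

where $R$ and $X$ are symmetric positive definite. We write $L=\lambda_{\max}(X)$. The injection $p(t)$ is exogenous, and bus $i$ must compute $u_i(t)$ from local data.

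## III. Prediction Models

### A. Voltage dynamics under time-varying injections

As in [1], bus $i$ has a feature vector $\phi_i(t)\in\mathbb R^{m_i}$ with unknown coefficients $a_i$. Let $\Phi(t)=\operatorname{diag}(\phi_1(t),\dots,\phi_n(t))$ and $a=(a_1,\dots,a_n)$. Define the residual $d(t)$ by

$$
X^{-1}R\,\big(p(t+1)-p(t)\big)=\Phi(t)^\top a+d(t).
$$

It collects the forecast error and the nonlocal effects that local features miss. Then (1) becomes

$$
v(t+1)=v(t)-X\big(u(t)-\Phi(t)^\top a-d(t)\big). \tag{2}
$$

This is equation (10) of [1], with $\delta^v=Xd$.

### B. Classes of features

Let $A_i\succ0$ be the adaptation gain of bus $i$, let $A=\operatorname{diag}(A_1,\dots,A_n)$, and put $\psi_i(t)=A_i^{1/2}\phi_i(t)$. For $0\le\beta_i\le b_i$, the class $\mathcal F(b,\beta)$ consists of all feature sequences with

$$
\|\psi_i(t)\|\le b_i,\qquad \|\psi_i(t+1)-\psi_i(t)\|\le2\beta_i\qquad\text{for all } i,t.
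$$

The class $\mathcal F(b):=\mathcal F(b,b)$ has no rate limit. We set

$$
G=\operatorname{diag}(b_i^2),\qquad N=\operatorname{diag}(\beta_i^2).
$$

No excitation condition is imposed.

## IV. Stability and Design of Adaptive Controllers

We first analyze the law of [1], without and with a rate limit. We then modify the law and tune it.

### A. Adaptive control law

The controller is

$$
u_i(t)=k_i(t)v_i(t)+\phi_i(t)^\top\tilde a_i(t), \tag{3}
$$

$$
\tilde a_i(t+1)=\alpha\tilde a_i(t)+v_i(t)A_i\phi_i(t), \tag{4}
$$

with $0<\alpha<1$. The gains $k_i(t)$ are arbitrary in intervals $[k_i^-,k_i^+]\subset(0,\infty)$. This covers every nonlinear base controller whose graph lies in that sector. We write $K(t)$, $K^-$ and $K^+$ for the corresponding diagonal matrices. The linear controller of [1] is the case $K^-=K^+=K$.

### B. State transition dynamics

Use the state $x=(y,\theta)$, where $y=X^{-1/2}v$ and $\theta=A^{-1/2}(\tilde a-a)$. Put

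$$
S(t)=I-X^{1/2}K(t)X^{1/2},\qquad B(t)=A^{1/2}\Phi(t)X^{1/2}.
$$

Then (2)–(4) read $x(t+1)=M(t)x(t)+w(t)$, with

$$
M(t)=\begin{bmatrix}S(t)&-B(t)^\top\\ B(t)&\alpha I\end{bmatrix},\qquad
w(t)=\begin{bmatrix}X^{1/2}d(t)\\-(1-\alpha)A^{-1/2}a\end{bmatrix}. \tag{5}
$$

The input $w$ does not depend on the state. Moreover,

$$
B(t)^\top B(t)=X^{1/2}G(t)X^{1/2},\qquad G(t):=\operatorname{diag}(\|\psi_i(t)\|^2)\preceq G.
$$

We call the loop **ISS over a class** if there are constants $C$ and $r<1$ such that

$$
\|x(t)\|\le Cr^t\|x(0)\|+C\sup_{j<t}\|w(j)\|
$$

for all features in the class, all admissible gains, and all $a$, $d$ and $x(0)$. Whenever we disprove ISS, we do so with constant gains, $a=0$, $d=0$ and a trajectory that does not tend to zero.

### C. Input-to-state stability for bounded features

Let $r_*$ be the infimum of all $r>\alpha$ such that

$$
(1-r)X^{-1}+\frac{G}{r+\alpha}\preceq K^-,\qquad
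K^++\frac{G}{r-\alpha}\preceq(1+r)X^{-1}. \tag{6}
$$

**Theorem 1.** *The loop (2)–(4) is ISS over $\mathcal F(b)$ if and only if*

$$
\frac{G}{1+\alpha}\prec K^-\qquad\text{and}\qquad K^++\frac{G}{1-\alpha}\prec2X^{-1}, \tag{7}
$$

*and (7) is equivalent to $r_*<1$. Every trajectory with features in $\mathcal F(b)$ satisfies*

$$
\|x(t)\|\le r_*^{\,t}\|x(0)\|+\sum_{j=0}^{t-1}r_*^{\,t-1-j}\|w(j)\|. \tag{8}
$$

*Some nonzero trajectory with $w=0$ attains equality for all $t$.*

For $G=0$ and linear gains, (7) is the familiar condition $0\prec K\prec2X^{-1}$. Adaptation narrows it from both sides. The proof shows that the worst features change sign at every step.

*Proof.* Write $M=JH$, where

$$
J=\begin{bmatrix}-I&0\\0&I\end{bmatrix},\qquad H=\begin{bmatrix}-S&B^\top\\B&\alpha I\end{bmatrix}.
$$

The matrix $J$ is orthogonal and $H$ is symmetric. Hence $\|M\|\le r$ if and only if $rI\pm H\succeq0$. For $r>\alpha$, Schur complements turn these two conditions into

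$$
rI-S-\frac{B^\top B}{r+\alpha}\succeq0,\qquad rI+S-\frac{B^\top B}{r-\alpha}\succeq0.
$$

Multiplying on both sides by $X^{-1/2}$ gives (6), with $K(t)$ and $G(t)$ in place of $K^\pm$ and $G$. Therefore $\|M(t)\|\le r_*$ for all $t$, which proves (8).

Fix vectors $\psi_i$ of norm $b_i$, and let $H^\pm$ be the matrices $H$ for these features and the gains $K^\pm$. By the same computation, (6) holds exactly when $\max_\pm\|H^\pm\|\le r$. Since $\|H^\pm\|\ge\alpha$, we get $r_*=\max_\pm\|H^\pm\|$. The strict version of the computation at $r=1$ shows that $r_*<1$ is equivalent to (7).

Let $H$ attain this maximum, use the corresponding gains, and take $\psi_i(t)=(-1)^t\psi_i$. Then $M(t)=JH$ for even $t$ and $M(t)=HJ$ for odd $t$. Choose $x(0)\ne0$ with $Hx(0)=\pm r_*x(0)$. With $w=0$, we obtain $x(1)=\pm r_*Jx(0)$ and $x(2)=r_*^2x(0)$. Thus $\|x(t)\|=r_*^t\|x(0)\|$ for all $t$, and ISS fails when $r_*\ge1$. ∎

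**Remark 1 (Tracking the moving equilibrium).** Suppose that (7) holds with linear gains. Let $x^*(t)=M(t)x^*(t)+w(t)$ be the frozen-time equilibrium, and let $\bar\rho=\sup_t\|x^*(t+1)-x^*(t)\|$. The error $x-x^*$ obeys the same recursion with input $x^*(t)-x^*(t+1)$. Hence

$$
\|x(t)-x^*(t)\|\le r_*^t\|x(0)-x^*(0)\|+\frac{\bar\rho}{1-r_*}.
$$

This is the type of estimate sought in [1], now for the full state and with an exogenous $\bar\rho$.

**Corollary 1 (Decentralized conditions).** *The loop (2)–(4) is ISS over $\mathcal F(b)$ if every bus satisfies*

$$
b_i^2<(1+\alpha)k_i^-,\qquad k_i^++\frac{b_i^2}{1-\alpha}<\frac2L.
$$

*If all buses have the same parameters, these conditions are also necessary.*

*Proof.* Apply (7) and $\lambda_{\min}(X^{-1})=1/L$. ∎

**Remark 2 (The cost of robustness).** Assume (7), linear gains, constant features and $d=0$. Then $v(t)$ converges to $v^*=D^{-1}\Phi^\top a$, where $D=K+G(0)/(1-\alpha)$. Since $0\prec X^{1/2}DX^{1/2}\prec2I$,

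$$
\|v^*\|_{X^{-1}}\ge\tfrac12\|X\Phi^\top a\|_{X^{-1}}.
$$

So if (4) is safe for all bounded features, its steady error is at least half the uncontrolled one-step voltage change, however close $\alpha$ is to one. The next two subsections give two ways around this limit.

### D. Input-to-state stability for rate-limited features

**Theorem 2.** *Suppose that every bus satisfies*

$$
(\alpha^2+2\alpha-1)k_i^->\frac{(1+\alpha^2)\beta_i^2}{1-\alpha}+4b_i\Big(\frac{b_i}{\alpha}+\beta_i\Big)+(1-\alpha)^2(k_i^+-k_i^-). \tag{9}
$$

*Then the loop (2)–(4) is ISS over $\mathcal F(b,\beta)$ if and only if*

$$
K^++\frac{N}{1-\alpha}\prec2X^{-1}. \tag{10}
$$

*Condition (10) is necessary even when (9) fails.*

The margin (9) contains no network data. For $\alpha$ near one and $\beta_i\ll b_i$, it is approximately $k_i^->2b_i^2+\beta_i^2/(1-\alpha)$. The adaptation gain $b_i^2$ can thus be comparable to the base gain, whatever the condition number of $X$.

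The proof rests on an inequality for a single bus, whose index we drop. Put

$$
\varepsilon=1-\alpha,\qquad \mu=\frac{\alpha^2+2\alpha-1}{2},\qquad \ell=\frac{1+\alpha^2}{2},\qquad h=\frac{\beta^2}{\varepsilon}.
$$

These constants satisfy

$$
\mu+\ell=\alpha(1+\alpha),\quad \ell-\mu=\varepsilon,\quad \mu+\frac{\varepsilon^2}{2}=\alpha^2,\quad \alpha\ell-\mu=\frac{\varepsilon^2(1+\alpha)}{2}. \tag{11}
$$

Let $\eta$ be the left side of (9) minus the right side. Define

$$
W(v,\theta,\psi)=\alpha^2\|\theta\|^2+(1+\alpha)v\,\psi^\top\theta+\Big[\frac{\varepsilon k^+}{2}-\ell h+\frac{(1+\alpha)\beta^2}{2}-\alpha\beta\|\psi\|\Big]v^2.
$$

**Lemma 1.** *Let $\|\psi\|\le b$, $\|\psi'-\psi\|\le2\beta$, $\beta\le b$ and $k\in[k^-,k^+]$. Let $u=kv+\psi^\top\theta$ and $\theta'=\alpha\theta+\psi v$. For any real $v'$, put $\sigma=v'+v$ and $\Delta=v'-v$. Then*

$$
(\mu\sigma+\ell\Delta)u\ge W(v',\theta',\psi')-W(v,\theta,\psi)+\frac\eta4\sigma^2-\frac\ell2(k^++h)\Delta^2. \tag{12}
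$$

*Proof.* Write $m=\mu\sigma+\ell\Delta=\alpha(1+\alpha)v'-\varepsilon v$. Also write

$$
z=\psi^\top\theta,\qquad \rho=\|\psi\|,\qquad \chi=\rho-\beta,\qquad U=\alpha^2\|\theta\|^2+(1+\alpha)vz.
$$

*Step 1: an identity for the adaptive term.* The update of $\theta$ gives

$$
\alpha z=z'-(\psi'-\psi)^\top\theta'-\rho^2v,\qquad 2\alpha vz=\|\theta'\|^2-\alpha^2\|\theta\|^2-\rho^2v^2.
$$

Substitute both into $mz=(1+\alpha)v'(\alpha z)-(1+\alpha)vz+2\alpha vz$. This yields

$$
mz=U'-U+(1+\alpha)\big[\varepsilon\|\theta'\|^2-v'(\psi'-\psi)^\top\theta'\big]+\rho^2\big[\alpha v^2-(1+\alpha)v\sigma\big]. \tag{13}
$$

*Step 2: the rate limit.* Let $e=\|\psi'-\psi\|/2$. Completing the square shows that the first bracket in (13) is at least $-e^2v'^2/\varepsilon$. We have

$$
\frac{(1+\alpha)e^2}{\varepsilon}\le(1+\alpha)h-2\alpha\beta(\beta-e)\le2\ell h+\alpha\beta\chi+\alpha\beta\rho'.
$$

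The first inequality uses $e\le\beta$ and $(1+\alpha)(\beta+e)/\varepsilon\ge2\alpha\beta$. The second uses $(1+\alpha)h=2\ell h+\alpha\beta^2$ and $2e\le\rho+\rho'$. Hence

$$
mz\ge U'-U-\alpha\beta(\rho'v'^2-\rho v^2)-2\ell h\,v'^2+T, \tag{14}
$$

where $T=-\alpha\beta\chi v'^2+\alpha\rho\chi v^2-(1+\alpha)\rho^2v\sigma$.

*Step 3: the remainder.* Let $c=(1+\alpha)\rho+\varepsilon\beta\in[0,2b]$. Using $v'=\sigma-v$, $\rho=\beta+\chi$ and $2v\sigma=\sigma^2-(v'^2-v^2)$, we find

$$
T=\alpha\chi^2v^2-c\chi v\sigma-\Big(\alpha\beta\rho+\frac{\varepsilon\beta^2}{2}\Big)\sigma^2+\frac{(1+\alpha)\beta^2}{2}(v'^2-v^2).
$$

The first two terms sum to at least $-c^2\sigma^2/(4\alpha)\ge-b^2\sigma^2/\alpha$. Also $\alpha\beta\rho+\varepsilon\beta^2/2\le b\beta$. Therefore

$$
T\ge-b\Big(\frac b\alpha+\beta\Big)\sigma^2+\frac{(1+\alpha)\beta^2}{2}(v'^2-v^2). \tag{15}
$$

*Step 4: the base controller.* Since $2v=\sigma-\Delta$ and $\ell\ge1/2$,

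$$
2mv=\mu\sigma^2-\ell\Delta^2+\varepsilon\sigma\Delta\le\Big(\mu+\frac{\varepsilon^2}{4\ell}\Big)\sigma^2\le\alpha^2\sigma^2.
$$

Write $k=k^+-(k^+-k)$. Using (11) and $\sigma\Delta=v'^2-v^2$, we obtain

$$
mkv\ge\Big[\frac{\mu k^-}{2}-\frac{\varepsilon^2(k^+-k^-)}{4}\Big]\sigma^2-\frac{\ell k^+}{2}\Delta^2+\frac{\varepsilon k^+}{2}(v'^2-v^2). \tag{16}
$$

Add (14) and (16), and insert (15). In the term $-2\ell h\,v'^2$, substitute $2v'^2=\tfrac12(\sigma^2+\Delta^2)+(v'^2-v^2)$. The result is (12). ∎

*Proof of Theorem 2.* The class $\mathcal F(b,\beta)$ contains $\mathcal F(\beta)$. So (10) is necessary, by Theorem 1.

Assume (9) and (10). Then $\mu>0$ and every $\eta_i>0$. Moreover,

$$
P:=X^{-1}-\tfrac12\big(K^++N/\varepsilon\big)\succ0.
$$

Fix admissible sequences of features and gains, and consider $x'=M(t)x$. In bus variables this is $v'-v=-Xu$, with $u_i$ and $\theta_i'$ as in Lemma 1. Stacking the $\sigma_i$ and $\Delta_i$ gives

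$$
\sigma^\top u=\|v\|_{X^{-1}}^2-\|v'\|_{X^{-1}}^2,\qquad \Delta^\top u=-\|\Delta\|^2_{X^{-1}}.
$$

Let $V=\mu\|v\|^2_{X^{-1}}+\sum_iW_i(v_i,\theta_i,\psi_i)$. Summing (12) over the buses gives

$$
V'-V\le-\frac14\sum_i\eta_i\sigma_i^2-\ell\|\Delta\|_P^2\le-c_1\|v\|^2 \tag{17}
$$

for some $c_1>0$, because $2v=\sigma-\Delta$. Here and below, the constants do not depend on the chosen sequences.

We next show that $V\ge0$. Minimize $W_i$ over $\theta_i$, and use $P\succ0$ and $\mu+\varepsilon=\ell$. This gives

$$
V\ge\sum_i\Big[\frac{\ell k_i^+}{2}+\frac{\mu h_i}{2}-\ell h_i-\frac{b_i^2}{\alpha^2}-b_i\beta_i\Big]v_i^2.
$$

By (9),

$$
\frac{\ell k_i^+}{2}>\frac{\ell^2h_i}{2\mu}+\frac\ell\mu\Big(\frac{b_i^2}{\alpha}+b_i\beta_i\Big).
$$

Now $\ell^2/(2\mu)+\mu/2\ge\ell$, and $\ell/\mu\ge1/\alpha$ by (11). So every bracket is positive. Clearly also $V\le c_2\|x\|^2$.

Summing (17) from time $t$ gives $\sum_{j\ge t}\|v(j)\|^2\le(c_2/c_1)\|x(t)\|^2$. Since $\|\theta'\|\le\alpha\|\theta\|+(\max_ib_i)\|v\|$, there is a constant $c_3>1$ with

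$$
E(t):=\sum_{j\ge t}\|x(j)\|^2\le c_3\|x(t)\|^2.
$$

Then $E(t+1)=E(t)-\|x(t)\|^2\le(1-1/c_3)E(t)$. The starting time was arbitrary, so

$$
\|M(t-1)\cdots M(j)\|^2\le c_3(1-1/c_3)^{t-j}\qquad(t>j).
$$

Variation of constants in (5) now gives ISS. ∎

When the base gain is small, (9) restricts $\beta_i^2$ to order $(1-\alpha)k_i^-$, which is stricter than (10). The next result shows that this order is correct for identical buses.

**Corollary 2 (Critical rate of change).** *Let $0.9\le\alpha<1$. Suppose that all buses have the same bounds $b,\beta$ and the same linear gain $k$, with $1-\alpha\le kL\le1$. Put*

$$
\Lambda=\frac{\min\{b^2L,\ \beta^2/k\}}{1-\alpha}.
$$

*(a) If $\Lambda\le1/4$ and $b^2\le k/6$, the loop (2)–(4) is ISS over $\mathcal F(b,\beta)$.*

*(b) If $\Lambda\ge26$ and every $m_i\ge2$, then sinusoidal features in $\mathcal F(b,\beta)$ produce an unbounded trajectory with $w=0$.*

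*Proof.* (a) If $b^2L\le\varepsilon/4$, apply Corollary 1. Otherwise $\beta^2\le\varepsilon k/4\le k/40$. The left side of (9) is then at least $1.61k$, and the right side is at most $(1/2+4/5.4+4/\sqrt{240})k<1.5k$. Condition (10) holds because $k+\beta^2/\varepsilon\le1.25/L$.

(b) Put $s=1-kL$, $\tau=\alpha s\in[0,1)$ and $g=13\varepsilon$. Choose $\omega$ with $c:=\cos\omega=2\tau-1$, and take

$$
\psi_i(t)=\sqrt{g/L}\,(\cos\omega t,\ \sin\omega t,\ 0,\dots,0).
$$

Then $\|\psi_i\|\le b$. Since $1-\tau=\varepsilon+\alpha kL\le2kL$, we also have $\|\psi_i'-\psi_i\|^2/4=g(1-\tau)/L\le26\varepsilon k\le\beta^2$.

Let $X\xi=L\xi$ with $\xi\neq0$, and identify the first two coordinates of $\theta_i$ with a complex number. Substituting $v(t)=\nu(t)\xi$ and $\theta_i(t)=\xi_i\sqrt{g/L}\,e^{\mathrm i\omega t}\zeta(t)$ gives the time-invariant system

$$
\nu'=s\nu-g\operatorname{Re}\zeta,\qquad \zeta'=e^{-\mathrm i\omega}(\alpha\zeta+\nu).
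$$

As a real system of dimension three, it has characteristic polynomial

$$
(\lambda-s)(\lambda^2-2\alpha c\lambda+\alpha^2)+g(c\lambda-\alpha)=:\lambda^3+\pi_2\lambda^2+\pi_1\lambda+\pi_0.
$$

Its roots satisfy

$$
\begin{aligned}
\prod_{i<j}(1-\lambda_i\lambda_j)&=1-\pi_1+\pi_0\pi_2-\pi_0^2\\
&=(1-\alpha^2)(1-2\tau c+\tau^2)+g(2\alpha^2-1)(c-\tau)-\alpha^2g^2\\
&\le(1-\tau)(8\varepsilon-0.62g)<0.
\end{aligned}
$$

Here we used $1-2\tau c+\tau^2=(1-\tau)(1+3\tau)$ and $c-\tau=\tau-1$. For a real cubic with all roots in the closed unit disc, this product is nonnegative. Hence some root lies outside the disc. ∎

### E. A shifted adaptation law

The weights applied at time $t$ first affect the voltage at time $t+1$. We therefore replace (4) by

$$
\tilde a_i(t+1)=\alpha\tilde a_i(t)+v_i(t+1)A_i\phi_i(t). \tag{18}
$$

This law is causal, because $\tilde a_i(t+1)$ is first needed after $v_i(t+1)$ has been measured. It remains local and stores one past feature vector.

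**Theorem 3.** *For $0<\alpha<1$, the loop (2), (3), (18) is ISS over $\mathcal F(b)$ if and only if*

$$
\frac{G}{1+\alpha}\prec K^-\qquad\text{and}\qquad K^++\frac{G}{1+\alpha}\prec2X^{-1}. \tag{19}
$$

Compared with (7), the second inequality admits adaptation gains larger by the factor $(1+\alpha)/(1-\alpha)$. This factor is $199$ at the value $\alpha=0.99$ used in [1].

*Proof.* The unforced system is

$$
y'=S(t)y-B(t)^\top\theta,\qquad \theta'=\alpha\theta+B(t)y'.
$$

Let $S^\pm=I-X^{1/2}K^\pm X^{1/2}$ and $Q_r=I-X^{1/2}GX^{1/2}/(r+\alpha)$. Then $S^+\preceq S(t)\preceq S^-$, and (19) says that $-Q_1\prec S^+$ and $S^-\prec Q_1$.

*Sufficiency.* By continuity, there is $r\in(\alpha,1)$ such that $Q=Q_r\succ0$ and $-rQ\preceq S(t)\preceq rQ$ for all admissible gains. Put $f=By'=\theta'-\alpha\theta$. Then $\theta'+r\theta=f+(r+\alpha)\theta$, and

$$
2rf^\top(\theta'+r\theta)=(r+\alpha)\big(\|\theta'\|^2-r^2\|\theta\|^2\big)+(r-\alpha)\|\theta'+r\theta\|^2.
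$$

Drop the last term and use $\|f\|^2\le y'^\top X^{1/2}GX^{1/2}y'$. This gives

$$
y'^\top Sy=\|y'\|^2+f^\top\theta\ge\|y'\|_Q^2+\frac{\|\theta'\|^2-r^2\|\theta\|^2}{2r}.
$$

On the other hand, $y'^\top Sy\le r\|y'\|_Q\|y\|_Q\le\tfrac12(\|y'\|_Q^2+r^2\|y\|_Q^2)$. Hence

$$
\|y'\|_Q^2+\|\theta'\|^2/r\le r^2\big(\|y\|_Q^2+\|\theta\|^2/r\big).
$$

So each step contracts a fixed norm by the factor $r$. The input $w=(w_1,w_2)$ enters as $(w_1,\,B(t)w_1+w_2)$, and $B(t)$ is bounded. ISS follows.

*Necessity.* Let $B$ correspond to fixed features of norms $b_i$. Suppose that $-Q_1\prec S^+$ fails. The least eigenvalue of $rQ_r+S^+$ is then nonpositive at $r=1$ and positive for large $r$. So $S^+y=-rQ_ry$ for some $r\ge1$ and $y\ne0$. With gains $K^+$ and $B(t)=B$, substitution shows that

$$
y(t)=(-r)^ty,\qquad \theta(t)=(-r)^t\frac{rBy}{r+\alpha}
$$

is a solution. If instead $S^-\prec Q_1$ fails, then in the same way $S^-y=rQ_ry$ for some $r\ge1$ and $y\ne0$. With gains $K^-$ and $B(t)=(-1)^tB$, a solution is

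$$
y(t)=r^ty,\qquad \theta(t)=-(-r)^t\frac{rBy}{r+\alpha}.
$$

Neither solution tends to zero. ∎

### F. Parameter tuning and optimality

The shifted law can also run without forgetting. Scale the features so that $\|\phi_i(t)\|\le1$, and choose

$$
\alpha=1,\qquad k_i(t)=\frac1L,\qquad A_i=\frac\gamma LI,\qquad 0<\gamma<2. \tag{20}
$$

**Theorem 4.** *Consider the loop (2), (3), (18) with the tuning (20) and any features satisfying $\|\phi_i(t)\|\le1$.*

*(a) If $\sum_t\|d(t)\|^2<\infty$, then $v(t)\to0$ from every initial state.*

*(b) Let $v(0)=0$, $\tilde a(0)=0$, $\|a\|\le a_0$ and $\sum_{t<T}\|d(t)\|^2\le d_0^2$, where $a_0>0$, $d_0\ge0$ and $1\le T\le\infty$. For $\gamma=a_0/(a_0+d_0)$,*

$$
\sum_{t=1}^T\|v(t)\|^2\le L^2(a_0+d_0)^2. \tag{21}
$$

*(c) Over the features, coefficients and residuals allowed in (b), no deterministic causal controller guarantees a smaller bound. This holds even if the controller knows $X$ and the whole feature sequence, and observes the voltages of all buses.*

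Thus, for this criterion, communication has no worst-case value on any network. The bound does not depend on the horizon, the number of features or the condition number of $X$.

*Proof.* Let $e=\tilde a-a$ and $P=X^{-1}-I/L\succeq0$. The loop gives

$$
e'=e+\frac\gamma L\Phi v',\qquad \Phi^\top e=d-\frac{v'}{L}-P(v'-v).
$$

Expand $\|e'\|^2$, and use $\|\Phi\|\le1$ and $2v'^\top P(v'-v)\ge\|v'\|_P^2-\|v\|_P^2$. We obtain

$$
\frac{\|e'\|^2-\|e\|^2}{\gamma}+\frac{\|v'\|_P^2-\|v\|_P^2}{L}\le\frac{2d^\top v'}{L}-\frac{(2-\gamma)\|v'\|^2}{L^2}.
$$

For finite $T$, let $Z=L^{-1}(\sum_{t=1}^T\|v(t)\|^2)^{1/2}$, and let $d_0^2\ge\sum_{t<T}\|d(t)\|^2$. Summation and the Cauchy–Schwarz inequality give

$$
(2-\gamma)Z^2-2d_0Z\le\frac{\|e(0)\|^2}{\gamma}+\frac{\|v(0)\|_P^2}{L}.
$$

In case (a), $Z$ is therefore bounded uniformly in $T$, so $v(t)\to0$.

In case (b), we get $(2-\gamma)Z^2-2d_0Z-a_0^2/\gamma\le0$. The only positive root of this quadratic is $a_0+d_0$. This proves (21) for finite $T$, and hence for $T=\infty$.

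For (c), let every $\phi_i(t)$ be the first coordinate vector, and let $\xi$ be a unit vector with $X\xi=L\xi$. Consider the two instances $a=\pm a_0\Phi\xi$, $d(0)=\pm d_0\xi$, with equal signs and $d(t)=0$ afterwards. The action $u(0)$ is the same in both, and

$$
v(1)=-Xu(0)\pm L(a_0+d_0)\xi.
$$

For one of the signs, $\|v(1)\|\ge L(a_0+d_0)$. ∎

**Remark 3 (Required network knowledge).** The proofs of (a) and (b) use only $X\preceq LI$. They remain valid when $L$ is any upper bound on $\lambda_{\max}(X)$.

## V. Case Study

The examples below are computed from the formulas above and use linear gains. When quoting conditions from [1], we set its margin parameter to $1-\alpha$, as that paper does in its experiments.

### A. Two divergent loops that pass the eigenvalue test

Take one bus with $X=A=1$, $\alpha=0.99$, $k=1.5$ and $\phi(t)=(-1)^t\sqrt{0.009}$. These values satisfy the conditions of both Theorem 2 and Corollary 1 of [1]. The matrix tested there is constant:

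$$
\begin{bmatrix}-0.5&-1\\0.009&0.99\end{bmatrix}.
$$

Its eigenvalues are approximately $0.984$ and $-0.494$. Yet $k+b^2/(1-\alpha)=2.4>2$. By the proof of Theorem 1, a trajectory with $a=0$ and $d=0$ grows at the rate $r_*=0.745+\sqrt{0.069025}\approx1.0077$.

Fast features are not needed for divergence. Take $X=1$, $\alpha=1-\varepsilon$ and $k=15\varepsilon$ with $\varepsilon\le1/15$, and use the sinusoids from the proof of Corollary 2(b). The conditions of [1, Theorem 2] hold, since $0\le1-k\le\alpha$ and $13\varepsilon+\alpha(1-15\varepsilon)\le\alpha$. The loop diverges, although the frequency $\omega=O(\sqrt\varepsilon)$ tends to zero with $\varepsilon$.

### B. Admissible adaptation gains

Consider any network with identical bus parameters, $\alpha=0.99$ and $k=1/L$. Let $\kappa$ be the condition number of $X$. The sinusoids in the experiments of [1] have frequency at most $0.008\pi$, so they obey the rate limit $\beta=0.013b$.

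| Result | Law | Features | Range of $b^2L$ | Status |
|---|---|---|---|---|
| [1, Corollary 1], $\kappa\le100$ | (4) | bounded | $\le0.0099$ | eigenvalue test |
| [1, Theorem 2], $\kappa\le100$ | (4) | bounded | $\le0.99/\kappa$ | eigenvalue test |
| Theorem 1 | (4) | bounded | $<0.01$ | necessary and sufficient |
| Theorem 2 | (4) | $\beta=0.013b$ | $\le0.47$ | sufficient |
| Theorem 3 | (18) | bounded | $<1.99$ | necessary and sufficient |

Theorem 2 also yields exact rate limits. For $\alpha=0.99$, $kL=1.5$ and $b^2L=0.3$, the margin (9) holds whenever $\beta^2L\le0.005$. Hence the law (4) is ISS over $\mathcal F(b,\beta)$ if and only if $\beta^2L<0.005$. The critical change per step is about $25.8\%$ of the feature bound.

## VI. Conclusion

Under LinDistFlow, we determined the stability region and worst-case rate of the adaptive voltage controller of [1] for bounded features. Under the local margin (9), we also determined its stability region for rate-limited features. A one-step shift in the adaptation law enlarges the region for bounded features and, in the setting of Theorem 4, makes local control minimax optimal. The exact rate-limited region outside (9) remains open, as do extensions to reactive power limits and nonlinear power flow.

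## References

[1] W. Cui, Y. Xie, S. Low, A. Wierman and B. Zhang, "Leveraging predictions in power system voltage control: An adaptive approach," arXiv:2509.09937, 2025.

[2] H. Zhu and H. J. Liu, "Fast local voltage control under limited reactive power: Optimality and stability analysis," *IEEE Trans. Power Syst.*, vol. 31, 2016.

[3] W. Cui, J. Li and B. Zhang, "Decentralized safe reinforcement learning for inverter-based voltage control," *Electr. Power Syst. Res.*, vol. 211, 2022.

[4] J. Feng, Y. Shi, G. Qu, S. H. Low, A. Anandkumar and A. Wierman, "Stability constrained reinforcement learning for decentralized real-time voltage control," *IEEE Trans. Control Netw. Syst.*, vol. 11, 2024.

[5] H. J. Liu, W. Shi and H. Zhu, "Decentralized dynamic optimization for power network voltage control," arXiv:1607.06890, 2016.

[6] Y. Dong and W. Cui, "Decentralized gain learning for voltage control via local trajectory convolution," arXiv:2609.30602, 2026.

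[7] M. Yan, T. Joswig-Jones, B. Zhang, Y. Chen and W. Cui, "Switching-reference voltage control for distribution systems with AI-training data centers," arXiv:2603.15588, 2026.

[8] W. Cui, G. Shi, Y. Shi and B. Zhang, "Leveraging predictions in power system frequency control: An adaptive approach," arXiv:2305.12044, 2023.

[9] C. A. Desoer, "Slowly varying discrete system $x_{i+1}=A_ix_i$," *Electron. Lett.*, vol. 6, 1970.

[10] M. Zamani, H. Abbaszadehpeivasti and E. de Klerk, "Convergence rate analysis of the gradient descent-ascent method for convex-concave saddle-point problems," arXiv:2209.01272, 2022.

[11] Y. Feng, H. Fu, Q. Hu, P. Li, I. Panageas, B. Peng and X. Wang, "On the last-iterate convergence in time-varying zero-sum games: Extra gradient succeeds where optimism fails," arXiv:2310.02604, 2023.

[12] G. Zhang, Y. Wang, L. Lessard and R. Grosse, "Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization," arXiv:2102.09468, 2021.

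[13] M. Benzi and V. Simoncini, "On the eigenvalues of a class of saddle point matrices," *Numer. Math.*, vol. 103, 2006.

[14] E. Plischke and F. Wirth, "Duality results for the joint spectral radius and transient behavior," *Linear Algebra Appl.*, vol. 428, 2008.

[15] B. D. Riedle and P. V. Kokotović, "A stability-instability boundary for disturbance-free slow adaptation with unmodeled dynamics," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[16] G. C. Goodwin, P. J. Ramadge and P. E. Caines, "Discrete-time multivariable adaptive control," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[17] M. Rupp and A. H. Sayed, "A time-domain feedback analysis of filtered-error adaptive gradient algorithms," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[18] B. Hassibi, A. H. Sayed and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[19] N. Cesa-Bianchi, P. M. Long and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Netw.*, vol. 7, 1996.
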